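# Deleting an Instance Is as Good as Restarting: Data Cleansing for Two-Layer ReLU Networks under High-Dimensional One-Pass SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a model improve when a few training instances are deleted and SGD is replayed with the same initialization and data order? We answer this question for two-layer ReLU networks with fixed width and fixed output weights. The inputs are Gaussian in dimension $d$, and the labels depend arbitrarily on a fixed number of directions. Training is one-pass SGD with weight decay and learning rate of order $1/d$, for between $2d$ and $d^{4/3}$ steps.

For $k\le d^{1/200}$, we prove that the best deletion of $k$ instances is worth $d^{\Theta(k)}$ independent restarts on fresh data. The optimal test risk lies between two quantiles of order $d^{-\Theta(k)}$ of the risk of an ordinary run, up to an error $O(d^{-0.51})$. No assumption is made on the loss landscape. In particular, any risk that a restart attains with constant probability is attained, with probability tending to one and up to that error, by deleting a single instance. In a noiseless XOR example, one deletion repairs a failed run, although the estimated SGD-influence of the deleted instance is smaller than every power of $1/d$.

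## 1 Introduction

Hara, Nitanda and Maehara (2019) proposed to improve a model by removing harmful training instances. To measure harm, they introduced *counterfactual SGD*, which replays training with one instance skipped and everything else unchanged. They called the resulting change in the parameters the *SGD-influence* and estimated it by linearizing the trajectory. Behind this method is the following optimization problem.

**Problem 1 (Data Cleansing with a Budget).** Given a run of SGD and a number $k$, find at most $k$ instances whose removal minimizes the test risk of the replayed run.

The theory of influence estimation mostly concerns settings where a deletion is a small perturbation. It relies on smoothness, convexity, or an assumption of stability. ReLU networks are neither smooth nor convex, and experiments show that a tiny perturbation can change them about as much as a new random seed does (Summers and Dinneen, 2021).

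Instability alone does not determine the value of Problem 1. Counterfactual runs share their initialization and almost all of their data. They could lie far apart in parameter space and still fall into the same poor basin.

We determine this value, up to a constant in an exponent, in a standard high-dimensional model of online learning (Section 2). The contributions are as follows.

- **Deletions simulate restarts (Theorem 3).** We construct $M$ deletion sets of size $k$, where $M$ can be as large as about $d^{k/4}$. Describe a trained network by its order parameters, which determine its test risk. Any outcome that has probability at least $M^{-c}$ under a fresh run is reached by one of these deletions with probability $1-O(M^{-c})$, up to a distance $d^{-0.51}$.
- **The value of optimal cleansing (Theorem 4).** Deleting $k$ instances also does no better than $d^{O(k)}$ restarts. This gives a two-sided answer to Problem 1 that is valid through saddle escape and basin selection.
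- **Consequences for influence estimation (Proposition 5 and Corollary 6).** Over $O(d)$ steps the effect is absent for smooth activations. For ReLU, the linearized estimator can miss it entirely. On a noiseless XOR task, deleting one correctly labelled instance can lower the test error from at least $20\%$ to nearly zero.

The proof has two parts. First, the kink of ReLU separates any two counterfactual runs by a constant distance within $d$ steps. Their gradient noises then have correlation bounded away from one. Second, a potential function converts this pairwise gap into a statement about the best of $M$ runs. The second step never compares two trajectories over a long time, so it avoids factors that grow exponentially with the training time.

**Notations.** Norms are Euclidean or Frobenius. The constants $c,C>0$ depend only on the fixed parameters in Section 2 and may change from line to line. The dimension $d$ is sufficiently large, and $\varepsilon:=d^{-0.51}$.

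## 2 Preliminaries

**Data.** The instances $z_t=(x_t,y_t)$, $t=1,\dots,N$, are i.i.d. with $x\sim\mathcal N(0,I_d)$ and $y\in\{-1,1\}$. The label depends on $x$ only through $\xi=Ux$, where $U\in\mathbb R^{r_*\times d}$ has orthonormal rows. The law of $y$ given $\xi$ is arbitrary and may be noisy or deterministic.

**Model.** For $W\in\mathbb R^{r\times d}$ with rows $w_i$, let
$$
f(x;W)=\sum_{i=1}^r a_i\max\{\langle w_i,x\rangle,0\},\qquad
\ell(z;W)=\varphi\big(yf(x;W)\big)+\frac\lambda2\|W\|^2 .
$$
The output weights $a_i\ne0$ are not trained, and $\lambda>0$. The function $\varphi$ is $C^2$, its first two derivatives are bounded, and $\varphi'<0$. The logistic loss and the linear loss $\varphi(t)=-t$ both qualify.

**SGD.** We use one instance per step and make one pass:
$$
W_t=W_{t-1}-\eta\nabla\ell(z_t;W_{t-1}),\qquad \eta=\gamma/d,\qquad 2d\le N\le d^{4/3}.
$$
The matrix $W_0$ has independent $\mathcal N(0,\sigma^2/d)$ entries. The numbers $r,r_*,a_i,\lambda,\gamma,\sigma$, the function $\varphi$ and the label law are fixed as $d$ grows. Any $\gamma,\sigma>0$ are allowed.

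**Definition 2 (Counterfactual SGD; Hara et al., 2019).** For $S\subset\{1,\dots,N\}$, let $W_{-S}$ be the final iterate of SGD started from the same $W_0$, with the steps $t\in S$ skipped.

**Order Parameters.** Let $P=I-U^\top U$ and
$$
X(W)=(R,Q),\qquad R=WU^\top,\qquad Q=WPW^\top .
$$
We regard $X$ as a point in the Euclidean space of pairs $(R,Q)$ with $Q$ symmetric. The dimension of this space does not depend on $d$. Given $(\xi,y)$, the vector of preactivations $h=Wx$ has law $\mathcal N(R\xi,Q)$. Hence $X(W)$ determines both the test loss $\mathbb E\,\varphi(yf)$ and the test error $\mathbb P(yf\le0)$. We write $\mathcal R(W)$ for either one.

## 3 Deletions and Restarts

### 3.1 Candidate Deletions

Call step $t$ of a run *eligible* if all $r$ preactivations of $x_t$, computed with the current weights of that run, lie in $(0,1]$. Skipping an eligible step perturbs every neuron.

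> **Algorithm 1: Candidate Deletions**
>
> **Input:** a budget $k$ and a branching number $m$.
>
> 1. Divide the first $k\lceil d^{1/3}\rceil$ steps into $k$ consecutive windows of equal length.
> 2. For each $(i_1,\dots,i_k)\in\{1,\dots,m\}^k$, run SGD from $W_0$. In window $n$, skip the $i_n$-th eligible step if it exists.
> 3. Return the $M=m^k$ sets $S$ of skipped steps and their models $W_{-S}$.

The algorithm does not look for outliers or wrong labels. It costs $M$ training runs, and a validation set can be used to choose among them.

### 3.2 Properties of the Candidates

All probabilities are over $W_0$ and the training set. Proofs are in Appendix A.

**Theorem 3 (Deletions Simulate Restarts).** *In the setting of Section 2, there are $c,C>0$ with the following property. Let $1\le k\le d^{1/200}$, $1\le m\le d^{1/4}$ and $M=m^k$. Let $A$ be any Borel set, possibly depending on $d$, such that*
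$$
\mathbb P\big(X(W_N)\in A\big)\ge M^{-c}.
$$
*Then, with probability at least $1-CM^{-c}$, Algorithm 1 returns a set $S$ with*
$$
\operatorname{dist}\big(X(W_{-S}),A\big)\le\varepsilon .
$$

The resolution $\varepsilon$ is finer than the scale $d^{-1/2}$ of the noise that $X$ accumulates over $d$ steps. The theorem therefore covers both the choice of a basin and a favourable fluctuation within a basin. If $A$ has constant probability, a constant number of single deletions already succeeds with probability $0.99$.

Let $q(\alpha)=\inf\{t:\mathbb P(\mathcal R(W_N)\le t)\ge\alpha\}$. This is roughly the best risk among $1/\alpha$ independent runs, each with a new initialization and a new training set.

**Theorem 4 (Value of Optimal Cleansing).** *In the setting of Section 2, let $1\le k\le d^{1/200}$. With probability at least $1-Cd^{-ck}$,*
$$
q(d^{-2k})-C\varepsilon\ \le\ \min_{|S|\le k}\mathcal R(W_{-S})\ \le\ q(d^{-ck})+C\varepsilon .
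$$

The minimum ranges over all deletion sets. Thus, at these budgets, even knowing which labels are wrong gives no more than a change in the constant in the exponent. The left inequality is a union bound. The right inequality is the substantial one.

Both theorems also hold if $W_0$ is any deterministic matrix with $\|W_0\|\le1/\sigma$ and $Q(W_0)\succeq\sigma^2I$. They then compare deletions made after a checkpoint with fresh continuations from that checkpoint.

### 3.3 The Role of the Kink

Suppose two copies of a neuron are at distance $s$. An input falls between their kinks with probability of order $s$. Only one copy then receives a gradient from that input, and the squared distance gains about $\eta^2d$. With time measured in units of $d$ steps, this suggests
$$
(s^2)'\ge cs-Cs^2 .
$$
Solutions reach a constant in bounded time from any positive initial value. A smooth activation gives a gain of order $s^2$ instead, and separation is at most exponential.

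The estimator of Hara et al. (2019) is
$$
\Delta W_{-j}=\eta Z_N\cdots Z_{j+1}\nabla\ell(z_j;W_{j-1}),\qquad Z_t=I-\eta\nabla^2\ell(z_t;W_{t-1}),
$$
where the Hessians exist almost surely.

**Proposition 5.** *Each of the following holds with probability at least $1-C\exp(-cd^{1/50})$.*

*(a) In the setting of Section 2, suppose $\varphi$ is convex and $\gamma\|a\|^2\sup\varphi''\le1/2$. Every instance $j$ returned by Algorithm 1 with $k=1$ and $m\le d^{1/4}$ satisfies*
$$
\|W_{-j}-W_N\|\ge c,\qquad \|\Delta W_{-j}\|\le Cd^{-1/2}e^{-\gamma\lambda(N-j)/d}.
$$

*(b) Replace ReLU by a $C^2$ activation with bounded first and second derivatives, and let $N/d$ be bounded by a fixed constant. Then $\|X(W_{-S})-X(W_N)\|\le d^{-0.9}$ for all $|S|\le d^{1/200}$.*

## 4 Related Studies

**Influence Estimation.** Problem 1 and its counterfactual come from Hara et al. (2019), who built on the influence functions of Koh and Liang (2017). Differentiation through training was developed further by Bae et al. (2024) and by Ilyas and Engstrom (2025). Shi et al. (2025) correct the multi-epoch estimator and bound its error for Lipschitz Hessians. Rubinstein and Hopkins (2025) give error bounds for convex risk minimization that are nearly sharp for Gaussian logistic regression. Gunn (2026) predicts deletion effects to arbitrary accuracy under a stability assumption. These works approximate the effect of a given deletion. We study the best deletion in a regime where the effects are not perturbative.

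**Amplifying an Outcome by Editing Data.** The closest general theorem we know is due to Mahloujifar, Diochnos and Mahmoody (2019). By concentration of measure, an outcome of non-negligible probability can be made almost certain by *replacing* $\tilde O(\sqrt N)$ instances, for any deterministic learner. In our more specific setting, Theorem 3 obtains such a conclusion by *deleting one*. Broderick, Giordano and Meager (2020) use linearization to search for small decisive deletion sets.

**Instability of Training.** Hardt, Recht and Singer (2016) bound the sensitivity of SGD for smooth losses. Bassily et al. (2020) show that nonsmooth convex losses can be much less stable. Summers and Dinneen (2021) and Kwok et al. (2025) observe that tiny perturbations lead to substantially different networks. Theorem 3 is a rigorous counterpart of these observations.

**Techniques.** The description by order parameters goes back to work such as Saad and Solla (1995). Ben Arous, Gheissari and Jagannath (2022) prove limit theorems for these statistics and show that SGD can fail on an XOR mixture with positive probability. Separation in bounded time resembles spontaneous stochasticity in rough flows (Bernard, Gawędzki and Kupiainen, 1998; Le Jan and Raimond, 2002). Our potential is inspired by reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013). We control its discretization error by Lindeberg's method (see Chatterjee, 2006).

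## 5 An Example: Repairing a Failed Run

Consider the noiseless labels $y=\operatorname{sign}(|\xi_1|-|\xi_2|)$, which are XOR in rotated coordinates. Take
$$
r=4,\quad a=(1,1,-1,-1),\quad \varphi(t)=-t,\quad \lambda=1,\quad \sigma^2=\gamma,\quad N=\lceil d\log^2d\rceil .
$$

**Corollary 6.** *For every $\delta\in(0,1/100)$ and every sufficiently small $\gamma>0$, the following hold.*

*(a) With probability at least $c$, ordinary SGD has test error at least $1/5$.*

*(b) With probability at least $1-Cd^{-c}$, the first $\lceil d^{1/3}\rceil$ instances include one whose deletion gives test error at most $\delta$, and another whose deletion gives test error at least $1/5$.*

So almost every failed run has a single instance that appears responsible for the failure. That instance is correctly labelled. By Proposition 5(a), its estimated SGD-influence is at most $e^{-c\log^2d}$.

## 6 Conclusion

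For two-layer ReLU networks under high-dimensional one-pass SGD, optimal cleansing with a small budget is equivalent to a search over restarts. A large improvement under a fixed seed therefore need not indicate a defect in the deleted data. When deletions are selected by retraining, the best of several restarts is a natural baseline.

The theorems assume Gaussian inputs, fixed width, fixed output weights and weight decay. The exponent $c$ is not optimized and may be very small. The results do not cover the multi-epoch convolutional experiments of Hara et al. (2019), nor the removal of a constant fraction of noisy labels.

## Appendix A. Proof of Theorems

Put $L=d^{1/100}$, so that $\varepsilon=1/(L\sqrt d)$. A probability or error term is *negligible* if it is at most $Ce^{-cL^2}$. A union of $e^{O(L)}$ negligible events is negligible. Both $M$ and $(N+1)^k$ are at most $e^L$.

A *run* is either ordinary SGD or one of the $M$ candidates. Every run is adapted to $\mathcal F_t=\sigma(W_0,z_1,\dots,z_t)$, and no run skips a step after $n_0=k\lceil d^{1/3}\rceil$. Whenever we apply a martingale inequality, we stop the process at the first failure of a previously established bound.

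### A.1 Separation of the Runs

A step that is not skipped has the form
$$
W^+=(1-\eta\lambda)W-\eta gx^\top,\qquad g_i=y\,\varphi'(yf)\,a_i\,\mathbf 1[h_i>0].
$$
The vector $g$ is a bounded function of $(y,h)$. With $\zeta=WPx=h-R\xi$, direct expansion gives
$$
X^+-X=\frac Hd+e,\qquad
H=\gamma\Big(-\lambda R-g\xi^\top,\ -2\lambda Q-g\zeta^\top-\zeta g^\top+\gamma gg^\top\Big). \tag{1}
$$
For bounded $W$, the remainder $e$ has only a $Q$-component, equal to
$$
\eta^2(\|Px\|^2-d)gg^\top+O\big(d^{-2}(1+\|\zeta\|)\big).
$$
Thus $H$ and $de$ are sub-exponential with bounded norms. Outside a negligible event,
$$
\|H\|\le CL,\qquad \|e\|\le CLd^{-3/2}. \tag{2}
$$
The part of $x$ orthogonal to the rows of $U$ and $W$ is independent of $g$. Hence, conditionally on $W$,
$$
\mathbb E e=O(d^{-2}),\qquad \mathbb E\|e\|^2=O(d^{-3}). \tag{3}
$$

A *stack* consists of one run or two different runs, with their rows placed in one matrix $\mathbf W$. Define $\mathbf g$ and $\mathbf h$ in the same way, and put $\Gamma=\mathbf WP\mathbf W^\top$. Let $s(\Gamma)^2$ be the smallest eigenvalue among the $2\times2$ principal submatrices of $\Gamma$. If there is only one row, set $s(\Gamma)=1$.

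**Lemma 7.** *Suppose $\|\mathbf W\|$ is bounded above and all $\Gamma_{ii}$ are bounded below by positive constants. If $0<s\le\min\{1,s(\Gamma)\}$, then for every unit vector $v$, a fresh instance satisfies*
$$
\mathbb P\big(|\langle v,\mathbf g\rangle|\ge c\big)\ge cs .
$$

*Proof.* Choose $i$ with $|v_i|\ge(2r)^{-1/2}$, and write
$$
\mathbf h=\mathbf h^\circ+h_i\,\Gamma_{\cdot i}/\Gamma_{ii}.
$$
Given $(\xi,y)$, the Gaussian vector $\mathbf h^\circ$ is independent of $h_i$. Its $i$-th coordinate is zero. For $l\ne i$, its $l$-th coordinate has variance $\Gamma_{ll}-\Gamma_{il}^2/\Gamma_{ii}\ge s^2$. Therefore, with probability at least $1/2$,
$$
\|\xi\|\le C,\qquad \|\mathbf h^\circ\|\le C,\qquad |h_l^\circ|\ge c_1s\quad(l\ne i).
$$
Fix such $(\xi,y,\mathbf h^\circ)$ and let $|h_i|\le c_2s$, where $c_2$ is small. No other preactivation changes sign on this interval. Since $\varphi'$ is Lipschitz,
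$$
\langle v,\mathbf g\rangle=\kappa_0+v_i\kappa_1\mathbf 1[h_i>0]+O(c_2),
$$
where $\kappa_0$ and $\kappa_1$ do not depend on $h_i$. Moreover $|\kappa_1|\ge c$, because $\varphi'$ is bounded away from zero on bounded sets. For small $c_2$, we get $|\langle v,\mathbf g\rangle|\ge c$ on at least one half of the interval. The conditional density of $h_i$ is at least $c$ there. ∎

**Lemma 8.** *There are $c_0,C_0>0$ such that, outside a negligible event:*

*(a) every run stays at all times in the convex compact set $\mathcal K=\{\|X\|\le C_0,\ Q\succeq c_0I\}$;*

*(b) every stack of two runs satisfies $\Gamma_t\succeq c_0I$ for $d\le t\le N$.*

*Proof.* We discard negligible events throughout. In particular, $d/2\le\|Px_t\|^2\le\|x_t\|^2\le2d$ for all $t$.

*Step 1: upper bound.* The variable $\iota=\|Wx\|^2/\|W\|^2$ is conditionally sub-exponential with mean one. Expanding the update and using $|\langle g,h\rangle|\le C\|W\|\sqrt\iota$, we obtain
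$$
\|W^+\|^2\le(1-\eta\lambda/2)\|W\|^2+C(1+\iota)/d .
$$
The sum of $\iota$ over any $d$ consecutive steps is at most $Cd$. The at most $k$ skipped steps leave $W$ unchanged. Hence $\|W_t\|\le C$ for all $t$.

*Step 2: the first $n_0$ steps.* By (1) and (2), $X$ moves by $O(n_0L/d)=o(1)$ during these steps. Thus $Q\succeq\sigma^2I/2$, and each step is eligible with conditional probability at least $c$. Every window of every run therefore contains at least $m$ eligible steps.

Two different runs coincide until an eligible step that exactly one of them skips. At that step $|g_i|\ge c$ for all $i$. Afterwards, the projections of the two copies of row $i$ are $Pw_i$ and $(1-\eta\lambda)Pw_i-\eta g_iPx$. Their Gram matrix has bounded trace, and its determinant is
$$
\|Pw_i\|^2\,\eta^2g_i^2\operatorname{dist}\big(Px,\operatorname{span}(Pw_i)\big)^2\ge c/d .
$$
Pairs of rows with different neuron indices have a Gram matrix $\succeq cI$. Hence $s(\Gamma)^2\ge c/d$ at this time.

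At every later step, whether or not a run skips it, each projected row is multiplied by $1$ or $1-\eta\lambda$ and then moved along $\hat x=Px/\|Px\|$. The squared projection of $\hat x$ onto the current row space of $\mathbf WP$ is at most $L^2/d$. Discarding the components along $\hat x$ shows that $s(\Gamma)^2$ retains at least a fraction $1-CL^2/d$ of its value. Consequently $s(\Gamma_{n_0})^2\ge c/d$.

*Step 3: a pathwise inequality.* Let $t\ge n_0$ and fix a unit vector $v$. Put $w=P\mathbf W^\top v$ and $\chi=\langle w,\hat x\rangle^2/\|w\|^2$, with $\chi=0$ if $w=0$. Applying $(\alpha-\beta)^2\ge\beta^2/2-\alpha^2$ to the component along $\hat x$ gives
$$
v^\top\Gamma^+v\ \ge\ (1-\eta\lambda)^2(1-2\chi)\,v^\top\Gamma v+\tfrac12\eta^2\|Px\|^2\langle v,\mathbf g\rangle^2 .
$$
The variable $d\chi$ is conditionally sub-exponential with bounded norm. Hence every $\chi$ is at most $1/4$, and their sum over any $d$ consecutive steps is at most $C$. For $n\le d$, iteration yields
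$$
v^\top\Gamma_{t+n}v\ \ge\ c_3\,v^\top\Gamma_tv+\frac cd\sum_{t<\tau\le t+n}\langle v,\mathbf g_\tau\rangle^2 . \tag{4}
$$
We take a union bound over a $d^{-2}$-net of unit vectors that contains the coordinate vectors. Passing from the net to arbitrary $v$ changes the quadratic forms by $O(d^{-2})$.

Each $h_i$ is a centered Gaussian, so $\mathbb P(|g_i|\ge c)\ge c$. Applying (4) to coordinate vectors, together with a Chernoff bound, shows that $\Gamma_{ii}\ge c$ at all times. Lemma 7 is therefore available.

*Step 4: doubling.* Suppose $s(\Gamma_t)^2\ge D$ with $c/d\le D\le D_*$, where $D_*$ is a small constant. Let $n=\lceil dD^{1/4}\rceil$. By (4), $s(\Gamma)^2\ge c_3D/2$ throughout the next $n$ steps.

By Lemma 7 and a Chernoff bound, for each $v$ in the net, at least $cn\sqrt D$ of these steps have $|\langle v,\mathbf g\rangle|\ge c$. The failure probability is at most $\exp(-cdD^{3/4})\le\exp(-cd^{1/4})$, which is negligible. Then (4) gives
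$$
\lambda_{\min}(\Gamma_{t+n})\ge cD^{3/4}-Cd^{-2}\ge2D,
$$
provided $D_*$ is small. In particular, $s(\Gamma_{t+n})^2\ge2D$.

Start at $D=c/d$ and double repeatedly. For small $D_*$, we reach $\lambda_{\min}(\Gamma)\ge D_*$ within $CdD_*^{1/4}+C\log d\le d/2$ steps. From then on, repeat the argument with $D=D_*$. By (4), $\lambda_{\min}(\Gamma)\ge c_3D_*/2$ at all intermediate times. This proves (b).

For a single run we can start directly at $D=D_*$, since $Q_{n_0}\succeq\sigma^2I/2$. Together with Steps 1 and 2, this proves (a). ∎

### A.2 A Correlation Gap

Let $b(X)=\mathbb EH$ and $\Sigma(X)=\operatorname{Cov}H$. These are integrals of functions of polynomial growth against the density of $\mathcal N(R\xi,Q)$, averaged over $(\xi,y)$. Differentiating the density shows that they are smooth on $\{Q\succ0\}$. The same argument shows that $\mathcal R$ is a smooth function of $X$ there, so it is Lipschitz on $\mathcal K$.

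**Lemma 9.** *We have $\Sigma(X)\succ0$ whenever $Q\succ0$. There is a constant $\rho\in[1/2,1)$ with the following property. Suppose two runs lie in $\mathcal K$ and their stack has $\Gamma\succeq c_0I$. Let $H,H'$ be their increments on the same fresh instance. Then, for all $\alpha,\alpha'$,*
$$
\operatorname{Cov}\big(\langle\alpha,H\rangle,\langle\alpha',H'\rangle\big)\le\rho\sqrt{\operatorname{Var}\langle\alpha,H\rangle\operatorname{Var}\langle\alpha',H'\rangle}.
$$

*Proof.* Suppose that $\Gamma\succ0$ and that $\langle\alpha,H\rangle+\langle\alpha',H'\rangle$ is almost surely constant. Given $(\xi,y)$, the pair $(h,h')$ has a positive density on $\mathbb R^{2r}$. The first summand depends only on $h$ and the second only on $h'$. Each is therefore constant almost everywhere in its own argument.

Write $\alpha=(E,F)$ with $F$ symmetric. For almost every $(\xi,y)$, the function
$$
h\mapsto-g^\top E\xi-2g^\top F(h-R\xi)+\gamma g^\top Fg
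$$
is constant almost everywhere. It vanishes on the negative orthant, so the constant is zero. On the open orthant where only $h_i$ is positive, division by $g_i\ne0$ gives
$$
(E\xi)_i+2\big(F(h-R\xi)\big)_i=\gamma g_iF_{ii}.
$$
The right side is bounded. A linear function that is bounded on an open cone is zero, so row $i$ of $F$ vanishes. Then $(E\xi)_i=0$ almost surely, so row $i$ of $E$ vanishes too. Hence $\alpha=0$, and likewise $\alpha'=0$. The same argument with one run gives $\Sigma\succ0$.

The joint covariance of $(H,H')$ is thus positive definite, and it is continuous in $(R,R',\Gamma)$. By compactness, its eigenvalues lie in $[c,C]$ on the set in the statement. Normalize the two functionals to have variance one. Their difference then has variance at least $c/C$, which proves the claim. ∎

### A.3 A Gaussian Reference Chain

Using a smooth cutoff, modify $b$ and $\Sigma$ outside $\mathcal K$ so that they are defined everywhere, are bounded with bounded derivatives of each order, and satisfy $\Sigma\succeq cI$.

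For a starting point $X$, define
$$
\bar X_0=X,\qquad \bar X_{t+1}=\bar X_t+b(\bar X_t)/d .
$$
Let $B_t$ be the Jacobian of the map $\bar X_t\mapsto\bar X_d$, and put
$$
\Phi(X)=\bar X_d,\qquad \Omega_t(X)=\frac1d\sum_{\tau=t}^{d-1}B_{\tau+1}\Sigma(\bar X_\tau)B_{\tau+1}^\top .
$$
By the discrete Grönwall inequality, the matrices $B_t$ and their inverses are bounded uniformly in $d$. So are the derivatives of $\Phi$ and $\Omega_0$ of orders one to three. Also, $cI\preceq\Omega_0\preceq CI$.

For an actual run at a step that is not skipped, (1) and (3) give
$$
X_{t+1}=X_t+\frac{b(X_t)}d+\nu_{t+1}+O(d^{-2}),\qquad
\operatorname{Cov}(\nu_{t+1}\mid\mathcal F_t)=\frac{\Sigma(X_t)}{d^2}+O(d^{-5/2}). \tag{5}
$$
Here $\nu_{t+1}$ is a martingale difference and $d\nu_{t+1}$ is sub-exponential. Bernstein's and Grönwall's inequalities imply that, over any interval of at most $2d$ steps,
$$
\mathbb P\Big(\max_t\|X_t-\bar X_t\|>u/\sqrt d\Big)\le Ce^{-cu^2},\qquad 1\le u\le L, \tag{6}
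$$
where $\bar X$ starts from the state at the beginning of the interval.

On an interval starting at time zero, (6) also holds for the candidates. Indeed, we may define $\nu$ from the unskipped update and treat the skips as additive errors, whose total size is $O(kL/d)=o(d^{-1/2})$. For Gaussian $W_0$, we may also start $\bar X$ at the deterministic point $(0,\sigma^2I)$, because $X_0$ satisfies the same tail bound around it.

Define the transition operator
$$
\mathsf T\psi(X)=\mathbb E\,\psi\big(\Phi(X)+G/\sqrt d\big),\qquad G\sim\mathcal N(0,\Omega_0(X)).
$$
Let $\mathcal G$ be the class of smooth functions $\psi$ with values in $[e^{-L},1]$ that satisfy
$$
\|\nabla^n\psi\|\le(L^3\sqrt d)^n\,\psi,\qquad n=1,2,3 .
$$
This class is closed under averaging of translates.

**Lemma 10.** *If $\psi$ is measurable with values in $[e^{-L},1]$, then $\mathsf T\psi\in\mathcal G$. If also $\|X-X'\|\le2u/\sqrt d$ with $1\le u\le L$, then*
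$$
\mathsf T\psi(X')\ge ce^{-Cu^2}\big(\mathsf T\psi(X)\big)^2 .
$$

*Proof.* Let $p_X$ be the density of $\Phi(X)+G/\sqrt d$. Differentiation in $X$ gives
$$
\|\nabla_X^np_X\|\le Cd^{n/2}(1+\|G\|^2)^np_X,\qquad n\le3 .
$$
Split the integral at $\|G\|^2=C'L$, with $C'$ large. The inner part contributes at most $Cd^{n/2}L^n\,\mathsf T\psi$. The outer part contributes at most $Cd^{n/2}e^{-L}\le Cd^{n/2}\,\mathsf T\psi$. This proves the first claim.

For the second claim, rescale both Gaussians by $\sqrt d$. Their means differ by $O(u)$, and their covariances differ by $o(1)$. Hence $\int p_X^2/p_{X'}\le Ce^{Cu^2}$. The claim follows from the Cauchy–Schwarz inequality and $\psi^2\le\psi$. ∎

The smoothness of $\mathsf T\psi$ does not depend on that of $\psi$. This is why no factor exponential in $N/d$ appears below.

### A.4 The Potential

Write $N=n_1+Kd$ with $d\le n_1<2d$ and $K\ge1$. Given $\psi\in\mathcal G$, set
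$$
V_K=\psi,\qquad V_n=\mathsf TV_{n+1},\qquad V=V_0 .
$$
All these functions belong to $\mathcal G$. Since $\rho<1$, we can fix $p\ge2$ and $\theta\in(0,1)$ such that
$$
(1+\theta)p\rho\le p-1 . \tag{7}
$$
For $v\in(0,1]^M$, define
$$
J(v)=\Big(2+\sum_{j=1}^Mv_j^p\Big)^{-\theta}.
$$
Let $X_t$ denote the ordinary run and $X_t^1,\dots,X_t^M$ the candidates.

**Lemma 11.** *Up to negligible additive terms,*
$$
\mathbb E\,\psi(X_N)\le2\,\mathbb E\,V(X_{n_1}),
$$
*and, for every event $\mathcal E\in\mathcal F_{n_1}$,*
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\,J\big((\psi(X_N^j))_j\big)\Big]\le2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,J\big((V(X_{n_1}^j))_j\big)\Big].
$$

*Proof.* Divide the steps after $n_1$ into blocks $n=0,\dots,K-1$ of length $d$. Call a time *good* if, up to that time, the conclusions of Lemma 8 hold and every run has stayed within $L/\sqrt d$ of its path $\bar X$ in each block. By Lemma 8 and (6), all times are good outside a negligible event. Put $\omega=L^4/\sqrt d$.

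*Step 1: an approximate martingale for each run.* Fix a run and a block $n$, and count time from the start of the block. Compute $\Phi,B_t,\Omega_t$ from the starting state $X_0$ of this block. Define
$$
Y_t=\sum_{\tau=1}^tB_\tau\nu_\tau,\qquad
F_t(Y)=\mathbb E\,V_{n+1}\big(\Phi+Y+G_t/\sqrt d\big),\qquad
v_t=F_t(Y_t),
$$
where $G_t\sim\mathcal N(0,\Omega_t)$. Then $F_t\in\mathcal G$ and $v_0=V_n(X_0)$.

Linearize (5) around $\bar X_t$. On a good block, the error per step is $O(L^2/d^2)$, so $X_d=\Phi+Y_d+O(L^2/d)$. Therefore
$$
V_{n+1}(X_d)=v_d\big(1+O(L^5/\sqrt d)\big). \tag{8}
$$

Now condition on the past at a good time $t$. We have
$$
F_t(Y)=\mathbb E F_{t+1}(Y+G'),\qquad G'\sim\mathcal N\big(0,\ B_{t+1}\Sigma(\bar X_t)B_{t+1}^\top/d^2\big).
$$
Write $F,\nabla F,\nabla^2F$ for the values of $F_{t+1}$ and its derivatives at $Y_t$, and put $\mu=B_{t+1}\nu_{t+1}$. On the event (2), $\|\mu\|\le CL/d$. Taylor's theorem and the definition of $\mathcal G$ give
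$$
\begin{aligned}
v_t&=F+\tfrac12\langle\nabla^2F,\operatorname{Cov}G'\rangle+O(\omega^3F),\\
v_{t+1}&=F+\langle\nabla F,\mu\rangle+\tfrac12\langle\nabla^2F,\mu\mu^\top\rangle+O(\omega^3F).
\end{aligned}
$$
The event that (2) fails for some run contributes negligibly to all expectations in this proof. This is because $v$, $J$ and their reciprocals are at most $e^{O(L)}$, and the increments are sub-exponential.

By (5) and goodness, $\operatorname{Cov}\mu-\operatorname{Cov}G'=O(Ld^{-5/2})$. Multiplying by $\|\nabla^2F\|\le L^6dF$ gives $O(\omega^3F)$. Hence the relative increment $\delta=v_{t+1}/v_t-1$ satisfies
$$
\mathbb E\delta=O(\omega^3),\qquad \delta=O(\omega),\qquad \delta=\langle\alpha,H-\mathbb EH\rangle+O(\omega^2). \tag{9}
$$
The last two statements hold on the event (2), and $\alpha=B_{t+1}^\top\nabla F/(dF)$ is determined by the past.

Since $N\le d^{4/3}$,
$$
N\omega^3+KL^5/\sqrt d=o(1). \tag{10}
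$$
Multiply $v_t$ by the indicator that $t$ is good, and iterate (8) and the first statement in (9). This proves the first assertion.

*Step 2: the joint inequality.* Apply Step 1 to every candidate, and suppress the time index. Put
$$
\mathcal S=\sum_jv_j^p,\qquad \pi_j=\frac{v_j^p}{2+\mathcal S},\qquad \varsigma_j^2=\operatorname{Var}\langle\alpha_j,H^j\rangle .
$$
Since $\sum_j\pi_j\le1$, the following expansion is uniform in $M$:
$$
\frac{J^+}J=1-\theta\sum_j\pi_j\Big(p\delta_j+\frac{p(p-1)}2\delta_j^2\Big)+\frac{\theta(1+\theta)p^2}2\Big(\sum_j\pi_j\delta_j\Big)^2+O(\omega^3).
$$
By (9) and Lemma 9,
$$
\mathbb E\delta_j^2=\varsigma_j^2+O(\omega^3),\qquad \mathbb E\delta_j\delta_l\le\rho\varsigma_j\varsigma_l+O(\omega^3)\quad(j\ne l).
$$
Using the Cauchy–Schwarz inequality and $\pi_j\le1/(2+\mathcal S)$, we obtain
$$
\begin{aligned}
\mathbb E\Big(\sum_j\pi_j\delta_j\Big)^2
&\le\rho\Big(\sum_j\pi_j\varsigma_j\Big)^2+\sum_j\pi_j^2\varsigma_j^2+O(\omega^3)\\
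&\le\frac{\rho\mathcal S+1}{2+\mathcal S}\sum_j\pi_j\varsigma_j^2+O(\omega^3).
\end{aligned}
$$
The fraction is at most $\rho$, because $\rho\ge1/2$. By (7),
$$
\frac{\mathbb EJ^+}J\le1-\frac{\theta p}2\big(p-1-(1+\theta)p\rho\big)\sum_j\pi_j\varsigma_j^2+C\omega^3\le1+C\omega^3 .
$$
At a block boundary, (8) changes $J$ by a factor $1+O(L^5/\sqrt d)$. Multiply $J$ by $\mathbf 1_{\mathcal E}$ and by the indicator of goodness, and iterate using (10). Since $J\le1$, removing the goodness indicator costs a negligible amount. ∎

### A.5 Proof of Theorem 3

Mollify the indicator of the $\varepsilon/2$-neighborhood of $A$. This gives a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $A$, vanishes outside the $\varepsilon$-neighborhood of $A$, and satisfies $\|\nabla^n\chi\|\le C\varepsilon^{-n}$ for $n\le3$. Set $\psi=e^{-L(1-\chi)}$. Since $L/\varepsilon=L^2\sqrt d$, we have $\psi\in\mathcal G$.

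Let $\beta=M^{-c_4}$, where $c_4\in(0,1)$ is chosen below, and suppose $\mathbb P(X_N\in A)\ge\beta$. As $\beta\ge e^{-L}$, Lemma 11 gives
$$
\mathbb EV(X_{n_1})\ge\beta/3 .
$$

By (6), there is a deterministic ball $\mathcal B$ of radius $u/\sqrt d$, with $u^2\le C\log(C/\beta)\le L^2$, such that each run lies in $\mathcal B$ at time $n_1$ with probability at least $1-\beta/6$. Hence $V\ge\beta/6$ at some point of $\mathcal B$. Since $V=\mathsf TV_1$, Lemma 10 implies
$$
V\ge c\beta^{C_1}\quad\text{on all of }\mathcal B,
$$
where $C_1\ge1$ does not depend on $c_4$. Choose $c_4=1/(2pC_1)$.

Let $\mathcal E$ be the event that at least half of the candidates lie in $\mathcal B$ at time $n_1$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le\beta/3$. On $\mathcal E$,
$$
J\big((V(X_{n_1}^j))_j\big)\le\big(cM\beta^{pC_1}\big)^{-\theta}\le CM^{-\theta/2}.
$$

If no candidate ends within distance $\varepsilon$ of $A$, then $\psi(X_N^j)=e^{-L}$ for every $j$. In that case the final potential is at least $(2+Me^{-pL})^{-\theta}\ge3^{-\theta}$. By Lemma 11, the probability of this event is at most
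$$
\beta/3+CM^{-\theta/2}+Ce^{-cL^2}.
$$
Since $M\le e^L$, the theorem follows with $c=\min\{c_4,\theta/2\}$. ∎

### A.6 Proof of Theorem 4

For the upper bound, take $m=\lfloor d^{1/4}\rfloor$, so that $M\ge d^{k/5}$. Let
$$
A=\{X\in\mathcal K:\mathcal R\le q(d^{-c'k})\}.
$$
This set has probability at least $d^{-c'k}$ minus a negligible term. For small $c'$, Theorem 3 applies. All candidates end in $\mathcal K$, where $\mathcal R$ is Lipschitz, so one of them has risk at most $q(d^{-c'k})+C\varepsilon$.

For the lower bound, fix a deterministic set $S$ with $|S|\le k$. The model $W_{-S}$ has the same law as $W_{N-|S|}$. By (1) and (2), outside a negligible event,
$$
\|X_N-X_{N-|S|}\|\le CkL/d\le\varepsilon .
$$
Therefore
$$
\mathbb P\big(\mathcal R(W_{-S})<q(d^{-2k})-C\varepsilon\big)\le d^{-2k}+Ce^{-cL^2}.
$$
There are at most $(N+1)^k\le(2d^{4/3})^k$ such sets. A union bound finishes the proof. ∎

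### A.7 Proof of Proposition 5

(a) Apply Lemma 8(b) to the ordinary run and a candidate. This gives $\|W_{-j}-W_N\|\ge c$.

Away from the kinks, the Hessian of an instance is $\lambda I+\varphi''\nabla f\nabla f^\top$. Outside a negligible event, $\|\nabla f\|^2\le2d\|a\|^2$ at every step. The eigenvalues of $Z_t$ therefore lie in $[-\eta\lambda,1-\eta\lambda]$. Since $\eta\|\nabla\ell\|\le Cd^{-1/2}$, the bound on $\Delta W_{-j}$ follows.

(b) Fix $S$ with $|S|\le k=\lfloor d^{1/200}\rfloor$, and discard negligible events. Equations (1)–(3), Step 1 of Lemma 8, and (4) use only that $g$ is a bounded function of $(y,h)$. Since $N=O(d)$, they keep both runs in a convex compact subset of $\{Q\succ0\}$. The drift $b$ is Lipschitz on that set.

Let $\Delta$ be the difference between the two weight matrices. Now $g$ is Lipschitz in $h$, so a common step gives
$$
\|\Delta^+\|^2\le\|\Delta\|^2+C\|\Delta x\|^2/d .
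$$
The ratios $\|\Delta x\|^2/\|\Delta\|^2$ sum to $O(d)$. A skipped step adds at most $C/\sqrt d$ to $\|\Delta\|$. Hence $\|\Delta\|\le Ck/\sqrt d$ throughout.

It follows that $\|H-H'\|\le CL^2k/\sqrt d$. By truncation and Azuma's inequality, the martingale parts of (5) for the two runs differ by at most $CkL^3/d$ at all times. The skipped steps contribute $O(kL/d)$. Grönwall's inequality now gives
$$
\|X(W_{-S})-X(W_N)\|\le CkL^3/d\le d^{-0.9}.
$$
A union bound over $S$ completes the proof. ∎

### A.8 Proof of Corollary 6

Under the linear loss, the update of each neuron does not involve the others. Consider a neuron $w$ with output weight $1$, and write $(m_1,m_2)=Uw$ and $Q=\|Pw\|^2$. Neurons with output weight $-1$ are handled by exchanging the two coordinates.

*The drift.* Let $T_i=|\xi_i|$. Averaging over the sign of $\xi_1$ gives
$$
\mathbb E\big[y\xi_1\mathbf 1[h>0]\big]=\frac{\operatorname{sign}m_1}2\,\mathbb E\big[yT_1\mathbf 1[\,|m_2\xi_2+\zeta|<|m_1|T_1]\big]=:\alpha_1m_1 .
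$$
Define $\alpha_2$ by the analogous formula for $\xi_2$. Both are continuous on $\{Q>0\}$, because each expectation is smooth and odd in the corresponding $m_i$. The drift of $m_i$ is $\gamma(\alpha_i-1)m_i$.

The function $T_2\,\mathbb P_\zeta(|m_1T_1+\zeta|<|m_2|T_2)$ is nonincreasing in $T_1$ and nondecreasing in $T_2$. Exchanging $T_1$ and $T_2$ therefore shows that $\alpha_2\le0$.

Now let $m_2=0$. The function $\mathbb E[y\mid T_1]$ is strictly increasing and has mean zero. By homogeneity and the positive covariance of increasing functions,
$$
\alpha_1=\frac{\Lambda(|m_1|/\|w\|)}{\|w\|},
$$
where $\Lambda$ is continuous and positive on $[0,1]$. Its endpoint values are
$$
\Lambda(0)=\mathbb E[yT_1^2]/\sqrt{2\pi},\qquad \Lambda_1:=\Lambda(1)=\mathbb E[yT_1]/2 .
$$
Still at $m_2=0$, let $p_\zeta$ be the density of $\zeta$. Then
$$
\mathbb E\big[y\zeta\mathbf 1[h>0]\big]=Q\,\mathbb E[y\,p_\zeta(m_1T_1)]\le0,
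$$
because $p_\zeta(m_1T_1)$ is nonincreasing in $T_1$. The drift of $Q$ is thus at most $\gamma(\gamma/2-2Q)$.

*The trajectory.* Since $N=\lceil d\log^2d\rceil$, all partial sums of the noise and remainder in (5) are $o(1)$ outside a negligible event. A coordinate therefore cannot cross an interval of fixed length against its drift. It follows that $m_2=o(1)$ throughout. By uniform continuity on $\mathcal K$, it then follows that $Q\le2\gamma$ throughout.

Fix a small $\kappa>0$ and take $\gamma$ sufficiently small. Along the trajectory,
$$
\alpha_1-1\ge c\ \text{ if }|m_1|\le\Lambda_1-\kappa,\qquad
\alpha_1-1\le-c\ \text{ if }|m_1|\ge\Lambda_1+\kappa .
$$
Indeed, if $|m_1|\le\frac14\min\Lambda$, then $\alpha_1\ge2-o(1)$. For larger $|m_1|$, the product $\alpha_1|m_1|$ is uniformly close to $\Lambda_1$ when $\gamma$ is small.

The exact recursion is $m_1^+=(1+\eta(\alpha_1-1))m_1+\nu$, where $\nu$ is a martingale difference with variance $O(d^{-2})$. Stop when $|m_1|$ reaches $\Lambda_1-\kappa$ or one of the bounds above fails. Let $\Pi_t\ge(1+c/d)^t$ be the product of the predictable factors. Then the stopped process $m_1(t)/\Pi_t$ is a martingale with total variance $O(1/d)$.

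Suppose $|m_1(0)|\ge C_2/\sqrt d$, with $C_2$ large. By Doob's inequality, with probability at least $0.9$, this martingale keeps its sign and at least half its magnitude. On that event, apart from negligible exceptions, $|m_1|$ reaches $\Lambda_1-\kappa$ within $O(d\log d)$ steps. It then keeps its sign and stays within $2\kappa$ of $\Lambda_1$.

*The outcomes.* The four relevant initial overlaps are independent $\mathcal N(0,\gamma/d)$ variables. A union bound over the four neurons shows that each of the sixteen sign patterns occurs with probability at least $c$. In each case, the final neurons are within $2\kappa+\sqrt{2\gamma}+o(1)$ of $\pm\Lambda_1$ times the corresponding row of $U$.

For the pattern $(+,-,+,-)$, the network is close in $L^2$ to $\Lambda_1(|\xi_1|-|\xi_2|)$. Its test error is at most $\delta/2$ when $\kappa$ and $\gamma$ are small.

For the pattern $(+,+,+,+)$, the network is close to $2\Lambda_1(\max\{\xi_1,0\}-\max\{\xi_2,0\})$. This function has the wrong sign on half of each of the two quadrants where $\xi_1\xi_2<0$. The test error is therefore at least $0.22$ when $\kappa$ and $\gamma$ are small. This proves (a).

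For (b), apply Theorem 3 with $k=1$ and $m=\lfloor d^{1/4}\rfloor$ to the two subsets of $\mathcal K$ on which the test error is at most $\delta/2$ and at least $0.22$, respectively. Both have probability at least $c$, and the test error is Lipschitz on $\mathcal K$. ∎
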